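# The Price of Nested Error Control in Hierarchical Neyman-Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients are sorted into ordered severity categories, a more cautious policy should not move anyone into a milder category. Binary Neyman-Pearson classifiers are nested in this sense. The hierarchical Neyman-Pearson (H-NP) umbrella algorithm gives up this property when it couples its thresholds to reduce the remaining error. Here, we determine the cost of restoring it. With $\mathcal I\ge3$ classes and $m\ge2$ candidate control levels per class, nestedness inflates the expected remaining error by a worst-case factor of order $\sqrt{\mathcal I\min\{m,\log\mathcal I\}}$. The lower bound uses a finite feature space and the true posterior scores. It holds at every sample size for every nested procedure whose violation tolerance is bounded away from one. The matching upper bound holds for every distribution at the population level and uses a randomized choice of classifiers. For three classes and non-random families, the worst-case factor relative to the best thresholds is exactly 2. We also give a nested umbrella algorithm with high probability error control, which attains the upper bound of order $\sqrt{\mathcal I\log\mathcal I}$ up to sampling error.

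## 1 Introduction

A clinical team that deploys a severity classifier may compare several error tolerances, or tighten one of them after the classifier is in use. These changes are easy to interpret when the classifiers are *nested*, meaning that a stricter setting never gives any patient a milder label. Otherwise, a decision to miss fewer severe cases can cause a patient previously labeled moderate to be labeled healthy.

Wang et al. (2024) introduced hierarchical Neyman-Pearson (H-NP) classification for such ordered problems, with COVID-19 severity as the motivating case. Their framework bounds each class's under-classification error by a level $\alpha_i$ and minimizes the remaining error $R^c$. Their Proposition 1 sets each threshold from its own class alone, which gives nested classifiers. Their Theorem 1 and grid search reduce $R^c$ by coupling the thresholds, and they observe that lowering one threshold can then raise the next. Can the algorithm be improved so that it keeps these gains and is also nested?

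In this study, we show that it cannot, and we find the order of the loss. If each class has $m\ge2$ candidate levels, the worst-case ratio between the best nested procedure and the level-by-level optimum has order

$$\sqrt{\mathcal I\,\min\{m,\log\mathcal I\}}.$$

The lower bound (Theorem 1) is a construction on a finite feature space. It applies even to procedures that know the distribution and are free to ignore the given scores. The upper bound (Theorem 2) makes any collection of classifiers nested by a random selection and bounds the expected loss. Thus offering more levels increases the price until there are about $\log\mathcal I$ per class, after which its order stops growing.

We also settle the three-class case for non-random families and give a finite-sample nested algorithm. Two lines of earlier work form the background.

### 1.1 Neyman-Pearson classification and nested decisions

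The binary umbrella algorithm (Tong et al., 2018) thresholds one score at an order statistic, so its classifiers are nested at no cost. Optimal set-valued classifiers with class-specific coverage are also nested, because their objective separates across classes (Sadinle et al., 2019). For confidence intervals, nestedness is a familiar requirement that optimized procedures can violate (Blaker, 2000).

Work on several simultaneous constraints includes multi-class Neyman-Pearson classification (Tian and Feng, 2025), the extension of the H-NP software and experiments to more classes (Yang et al., 2026), and sequential thresholding for multiple risks (Joshi et al., 2025). Their guarantees concern a fixed vector of levels. We know of no earlier bound on the cost of nestedness across level vectors in these problems.

### 1.2 Universal and incremental covering

The closest mathematical work is on universal set cover, where each of $n$ elements is assigned a covering set before it is known which elements will be requested. Jia et al. (2005) proved that the best worst-case ratio is $\Omega(\sqrt n)$ and, with weights, $O(\sqrt{n\log n})$; see also Grandoni et al. (2013). Treating each pair of a class and a level as an element turns their upper bound into $O(\sqrt{\mathcal I m\log(\mathcal I m)})$, which diverges as the levels are refined.

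In H-NP classification, the requirements of one class imply one another. Our upper bound uses this order to remove the dependence on $m$. Our lower bound shows that about $\log\mathcal I$ such requirements per class can nevertheless be as costly as unrelated elements.

We borrow two devices. One is selection by exponential clocks (Buchbinder et al., 2013). The other is answering an adversary by sampling from its own mixed strategy, as in the existence proof for stable lotteries (Cheng et al., 2020). The case in which all levels move together falls under known results on incremental approximation (Chrobak et al., 2008; Lin et al., 2010).

Section 2 defines nested families and states the bounds. Section 3 gives the finite-sample algorithm, and Section 4 discusses limitations. The proofs are in the Appendices.

## 2 Nested H-NP classification

### 2.1 Errors, levels and nested families

Let $Y\in[\mathcal I]=\{1,\dots,\mathcal I\}$, where $\mathcal I\ge3$ and smaller labels are more severe. Write $d=\mathcal I-1$, $\pi_i=\mathbb P(Y=i)>0$ and $P_i=\mathbb P(\cdot\mid Y=i)$. A classifier is a map $\phi:\mathcal X\to[\mathcal I]$. Its under-classification errors and remaining error are

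$$R_{i\star}(\phi)=P_i(\phi(X)>i)\quad(i\in[d]),\qquad R^c(\phi)=\mathbb P(\phi(X)<Y).$$

The pointwise minimum $\phi\wedge\psi$ reports the more severe of two labels. It satisfies

$$R_{i\star}(\phi\wedge\psi)\le R_{i\star}(\phi),\qquad R^c(\phi\wedge\psi)\le R^c(\phi)+R^c(\psi).\tag{1}$$

Given scores $T_1,\dots,T_d$ and $t\in[-\infty,\infty]^d$, the *threshold classifier* $\phi_t$ returns the first $i$ with $T_i(X)\ge t_i$, or $\mathcal I$ if there is none. These are the classifiers of Wang et al. (2024), and they satisfy $\phi_s\wedge\phi_t=\phi_{s\wedge t}$. The scores in that paper estimate the *true posterior scores*

$$T_1(X)=\mathbb P(Y=1\mid X),\qquad T_i(X)=\frac{\mathbb P(Y=i\mid X)}{\mathbb P(Y>i\mid X)}\quad(2\le i\le d).\tag{2}$$

Let $V(\alpha)$ be the infimum of $R^c(\phi_t)$ under the scores (2), subject to $R_{i\star}(\phi_t)\le\alpha_i$ for all $i$.

A *menu* is a product $A=A_1\times\dots\times A_d$ of finite subsets of $[0,1]$. A *benchmark* is a collection of classifiers $(\psi_\alpha)_{\alpha\in A}$ with $R_{i\star}(\psi_\alpha)\le\alpha_i$ for all $i$ and $\alpha$. For example, $\psi_\alpha$ could be optimal at $\alpha$.

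A random family of classifiers $(\hat\phi_\alpha)_{\alpha\in A}$ is

- *nested* if, almost surely, $\hat\phi_\alpha\le\hat\phi_\beta$ pointwise whenever $\alpha\le\beta$ coordinatewise;
- *$\delta$-valid* if $\mathbb P(R_{i\star}(\hat\phi_\alpha)>\alpha_i)\le\delta$ for all $i$ and $\alpha$, where $0\le\delta<1$.

The randomness may come from training data of any size and from a random seed. It is drawn once for the whole family.

### 2.2 Three classes and two levels

We begin with the three-class setting of the COVID-19 application.

**Proposition 1.**

a) *For any scores and any benchmark of threshold classifiers, there is a non-random, nested, $0$-valid family of threshold classifiers with $R^c(\phi_\alpha)\le d\,R^c(\psi_\alpha)$ for all $\alpha\in A$.*

b) *For $\mathcal I=3$, the factor $2$ is optimal among non-random families. For every $\gamma>0$, there are a distribution and a menu with two levels per class such that every non-random, nested, $0$-valid family has $R^c(\phi_\alpha)/V(\alpha)\ge2-\gamma$ for some $\alpha\in A$.*

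Neither randomization nor continuous features remove the loss.

**Proposition 2.** *For any $\mathcal I\ge3$, class proportions $\pi$ and $\gamma\in(0,1)$, there are class-conditional densities on $\mathbb R$ and a menu with two levels per class such that every nested $\delta$-valid family satisfies*

$$\max_{\alpha\in A}\frac{\mathbb E R^c(\hat\phi_\alpha)}{V(\alpha)}\ge(1-\gamma)(1-\delta)\frac{(1+\sqrt{\mathcal I-2})^2}{1+2\sqrt{\mathcal I-2}}.$$

The last fraction equals $4/3$ for three classes and grows like $\sqrt{\mathcal I}/2$. In all our examples, the levels lie in $(0,1)$ and $V(\alpha)>0$.

### 2.3 The order of the loss for general menus

With more levels per class, the loss can exceed every constant multiple of $\sqrt{\mathcal I}$.

**Theorem 1.** *Let $d\ge64$ and $m\ge2$, and fix any class proportions $\pi$. There are a distribution on a finite feature space and a menu with at most $m$ levels per class such that every nested $\delta$-valid family satisfies*

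$$\max_{\alpha\in A}\frac{\mathbb E R^c(\hat\phi_\alpha)}{V(\alpha)}\ge\frac{1-\delta}{23}\sqrt{d\,\min\{m,\lfloor\log_8d\rfloor\}}.$$

The construction has regions whose contributions to $R^c$ lie on $L$ geometric scales. Each level of a class can be met using a cheap region or an expensive one, and a nested family must keep its choice when any level is tightened. Either choice is wasteful at some stricter vector. The regions are arranged so that little of this waste is shared, even though each class takes part at many scales.

The next theorem shows that no example is worse by more than a constant.

**Theorem 2.** *For every distribution, every menu with at most $m$ levels per class and every benchmark, there is a random, nested, $0$-valid family with*

$$\mathbb E R^c(\hat\phi_\alpha)\le\min\left\{2\sqrt{dm},\ 54\sqrt{d\log\mathcal I}\right\}R^c(\psi_\alpha)\quad\text{for all }\alpha\in A.$$

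*Each $\hat\phi_\alpha$ is a minimum of benchmark classifiers. In particular, it is a threshold classifier if the benchmark consists of threshold classifiers.*

The family has a simple form. A *selection* $g$ assigns to each class $i$ and level $a\in A_i$ a vector $g_i(a)\in A$ whose $i$-th coordinate is at most $a$. Define

$$\chi_{i,a}=\bigwedge_{a'\in A_i,\ a'\ge a}\psi_{g_i(a')},\qquad \phi^g_\alpha=\bigwedge_{i\in[d]}\chi_{i,\alpha_i}.\tag{3}$$

Thus each class moves along its own nested path $\chi_{i,\cdot}$, and the most severe label is reported. Theorem 2 is proved by choosing $g$ at random.

**Remark 1.**

a) For $\delta$ bounded away from one, Theorems 1 and 2 give the order stated in the Introduction; Proposition 2 covers $d<64$. The order is the same whether all classifiers or only threshold classifiers are allowed.

b) Theorem 2 also limits what coupling can gain. In (3), no class needs to know the levels of the others. Joint optimization therefore improves on class-by-class selection along well-chosen paths by a factor of at most $O(\sqrt{\mathcal I\log\mathcal I})$.

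c) The growth in $\mathcal I$ comes from varying the levels separately. Along a finite chain of vectors with positive benchmark errors, the standard randomized doubling argument (Chrobak et al., 2008; Lin et al., 2010) gives the factor $e$. Draw $U$ uniformly from $[0,1]$. For each integer $k$, take the strictest vector, if any, whose benchmark has $R^c\le e^{k+U}$. Combine these benchmarks by $\wedge$ up to the first $k$ whose vector is at most $\alpha$. The last budget has mean at most $(e-1)R^c(\psi_\alpha)$, and the geometric sum contributes the factor $e/(e-1)$.

## 3 A nested umbrella algorithm

The paths in (3) can be learned on one sample and calibrated on another. We condition on the trained scores and treat $\pi$ as known. Let $\mathcal S_{ie}$ ($i\in[\mathcal I]$) and $\mathcal S_{it}$ ($i\in[d]$) be independent i.i.d. samples from class $i$, and put $n_i=|\mathcal S_{it}|$. Errors computed from the samples $\mathcal S_{ie}$ are denoted by $\tilde R$. Calibration uses the binomial bound of Tong et al. (2018),

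$$v(k,n,\alpha)=\mathbb P(\mathrm{Binomial}(n,\alpha)<k).$$

**Algorithm 1: Nested H-NP umbrella algorithm**

*Input:* the scores, the samples, and $\alpha,(\delta_1,\dots,\delta_d)\in(0,1)^d$.

1. Set $A_i=\{0,1/|\mathcal S_{ie}|,\dots,1\}$. For each $\beta\in A$, find a threshold classifier $\psi_\beta$ that minimizes $\tilde R^c$ subject to $\tilde R_{i\star}\le\beta_i$ for all $i$.
2. Draw $g$ from the law that Theorem 2 gives for the empirical distribution. Form the paths (3), and add $\chi_{i,-1}\equiv1$.
3. Set $k_i=\max\{k:v(k,n_i,\alpha_i)\le\delta_i\}$. Let $\hat a_i$ be the largest $a\in A_i\cup\{-1\}$ for which $\chi_{i,a}$ under-classifies fewer than $k_i$ points of $\mathcal S_{it}$.

*Output:* $\hat\phi_\alpha=\bigwedge_i\chi_{i,\hat a_i}$.

Steps 1 and 2 are run once, and only Step 3 is repeated when the levels change. A suitable law in Step 2 can be found by a finite linear program.

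Let $\Delta$ be the supremum, over threshold classifiers, of the absolute differences between the empirical errors used above and their population values.

**Theorem 3.** *Over all levels satisfying $n_i\ge\log\delta_i/\log(1-\alpha_i)$ for every $i$, Algorithm 1 returns nested threshold classifiers with*

$$\mathbb P(R_{i\star}(\hat\phi_\alpha)>\alpha_i)\le\delta_i\quad(i\in[d]).$$

*Moreover, given the data, every threshold classifier $\phi$ with $R_{i\star}(\phi)\le(k_i-1)/n_i-3\Delta$ for all $i$ satisfies*

$$\mathbb E_gR^c(\hat\phi_\alpha)\le54\sqrt{d\log\mathcal I}\,\{R^c(\phi)+\Delta\}+\Delta.$$

The requirement on $n_i$ is the same as in Wang et al. (2024). All the errors are determined by probabilities of orthants in score space, which form a VC class. For fixed $\mathcal I$, levels and tolerances, we therefore have $\Delta=O_p(n^{-1/2})$ and $k_i/n_i=\alpha_i+O(n^{-1/2})$, where $n$ is the smallest sample size.

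## 4 Discussion

The non-monotonicity of the H-NP umbrella algorithm reflects a property of the H-NP problem itself. In the worst case, any valid procedure that approaches the optimal remaining error at every level vector must downgrade some patients when the levels are tightened. More data and exact posterior scores do not resolve this conflict.

Our bounds are worst-case ratios, and the examples use small control levels. The constants are not optimized, so Proposition 1 gives the better upper bound when there are few classes. Theorem 2 bounds the expected loss at each fixed $\alpha$, and not the loss at a vector chosen after seeing the draw. Like the original grid search, Algorithm 1 is not computationally efficient for large $\mathcal I$.

Two questions remain open. For unrestricted classifiers on atomless feature distributions, we place the price only between orders $\sqrt{\mathcal I}$ and $\sqrt{\mathcal I\log\mathcal I}$. (For threshold classifiers with general scores, Appendix B.3 shows that the logarithm persists without atoms.) We also do not know whether non-random families can attain the order in Theorem 2 for every menu.

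# Appendices

## A Distributions used in the lower bounds

Fix $\pi$, a finite set $\mathcal J$ of at least two *cells*, weights $x_j>0$, and numbers $M_{ij}\ge0$ for $i\in[d]$ and $j\in\mathcal J$. Put $Z=\sum_jx_j$ and

$$\mathcal X=\{z_j:j\in\mathcal J\}\cup\{o_1,\dots,o_d\}.$$

For small $\epsilon>0$ and $i\in[d]$, define

$$P_i(z_j)=\epsilon M_{ij},\qquad P_i(o_i)=1-\epsilon\sum_jM_{ij},$$

$$P_{\mathcal I}(z_j)=(1-d\epsilon)x_j/Z,\qquad P_{\mathcal I}(o_i)=\epsilon.$$

Write $c=\pi_{\mathcal I}(1-d\epsilon)/Z$. We say that $\phi$ *flags* cell $j$ if $\phi(z_j)<\mathcal I$, and we denote the set of flagged cells by $B(\phi)$. If $\phi\le\psi$, then $B(\phi)\supseteq B(\psi)$. In the terms $O(\epsilon)$ below, all other parameters are held fixed.

**Lemma 1.** *The following hold for sufficiently small $\epsilon$.*

a) *Every classifier satisfies*

$$R^c(\phi)\ge c\sum_{j\in B(\phi)}x_j,\qquad R_{i\star}(\phi)\ge\epsilon\sum_{j\notin B(\phi)}M_{ij}.$$

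b) *Suppose that cell $j$ uniquely maximizes $M_{ij}/x_j$ for class $i$. Then some threshold classifier with scores (2) gives label $l$ to each $o_l$, label $i$ to $z_j$, and label $\mathcal I$ to all other points. Its remaining error is $(1+O(\epsilon))cx_j$.*

c) *$V(\alpha)>0$ whenever $\alpha_1\le1/2$.*

*Proof.* A flagged cell over-classifies class $\mathcal I$, and an unflagged cell under-classifies every other class. This proves a).

For b), the scores (2) satisfy

$$T_l(z_{j'})=(1+O(\epsilon))\frac{\epsilon\pi_lM_{lj'}}{cx_{j'}},\qquad T_l(o_l)\ge\frac12,\qquad T_l(o_{l'})=0\quad(l'\ne l).$$

Take $t_i=T_i(z_j)>0$ and $t_l=1/2$ for $l\ne i$. These thresholds give the stated labels. Class $\mathcal I$ contributes $cx_j$ to $R^c$ at $z_j$, and all other contributions are $O(\epsilon)$.

For c), a feasible classifier must give label 1 to $o_1$, so $R^c\ge\pi_{\mathcal I}\epsilon$. ∎

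## B Proofs of the main results

### B.1 Proof of Proposition 1

For a), define

$$b(\alpha)=\min_{\beta\in A,\ \beta\le\alpha}R^c(\psi_\beta),\qquad \phi_\alpha=\bigwedge\{\psi_\beta:\beta\in A,\ R^c(\psi_\beta)\le b(\alpha)\}.$$

Since $b$ is nonincreasing, the family is nested. The minimum includes some $\psi_\beta$ with $\beta\le\alpha$, so the family is $0$-valid. Each of the $d$ thresholds of $\phi_\alpha$ is attained by one classifier in the minimum. Hence $\phi_\alpha$ is a minimum of at most $d$ of them, and (1) gives $R^c(\phi_\alpha)\le d\,b(\alpha)\le d\,R^c(\psi_\alpha)$.

For b), use two cells of weight 1, with $(M_{11},M_{12})=(1,0)$ and $(M_{21},M_{22})=(1,2)$. Let $A_1=\{\epsilon/2,\epsilon\}$ and $A_2=\{\epsilon,2\epsilon\}$. By Lemma 1b), both $V(\epsilon/2,2\epsilon)$ and $V(\epsilon,\epsilon)$ are at most $(1+O(\epsilon))c$.

By Lemma 1a), a valid family flags cell 1 at $(\epsilon/2,2\epsilon)$, cell 2 at $(\epsilon,\epsilon)$, and at least one cell at $(\epsilon,2\epsilon)$. If the family is nested, this last cell remains flagged at both stricter vectors. At one of them both cells are therefore flagged, and $R^c\ge2c$. Taking $\epsilon$ small finishes the proof. ∎

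### B.2 Proof of Proposition 2

Let $n=\mathcal I-2$, $y=1+\sqrt n$ and $\theta=1-\delta$. Use cells $0,1,\dots,d$, with $x_0=y$, $x_1=2y$ and $x_i=1$ for $i\ge2$. Set $M_{i0}=M_{ii}=1$, with all other entries zero. Replace the points of $\mathcal X$ by disjoint unit intervals, and spread each mass uniformly over its interval. This gives densities and leaves the scores unchanged.

Take $A_i=\{\epsilon,2\epsilon\}$. Let $\alpha^0=(\epsilon,\dots,\epsilon)$. For $i\ge2$, let $\alpha^i$ have $\epsilon$ in coordinate $i$ and $2\epsilon$ elsewhere. Lemma 1b), applied to class 1 with cell 0 and to class $i$ with cell $i$, gives

$$V(\alpha^0)\le(1+O(\epsilon))cy,\qquad V(\alpha^i)\le(1+O(\epsilon))c.$$

Let $f_j(\alpha)$ be the expected fraction of the interval for $z_j$ on which $\hat\phi_\alpha<\mathcal I$. Then $\mathbb ER^c(\hat\phi_\alpha)\ge c\sum_jx_jf_j(\alpha)$. Validity gives $f_0(\alpha)+f_i(\alpha)\ge\theta$ whenever $\alpha_i=\epsilon$. Define

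$$\rho=\max\Big\{y^{-1}\sum_jx_jf_j(\alpha^0),\ \max_{i\ge2}\sum_jx_jf_j(\alpha^i)\Big\}.$$

The ratio in the proposition is at least $(1-O(\epsilon))\rho$. For $i\ge2$,

$$\rho\ge yf_0(\alpha^i)+f_i(\alpha^i)\ge y\theta-\sqrt n\,f_i(\alpha^i).$$

Nestedness therefore gives $f_i(\alpha^0)\ge(y\theta-\rho)/\sqrt n$. At $\alpha^0$, cells 0 and 1 together contribute at least $y\theta$, so

$$y\rho\ge y\theta+\sqrt n\,(y\theta-\rho).$$

Rearranging yields $\rho\ge\theta y^2/(1+2\sqrt n)$. The claim follows for small $\epsilon$. ∎

### B.3 Proof of Theorem 1

Put $L=\min\{m,\lfloor\log_8d\rfloor\}\ge2$, and let $r$ be the largest power of two with $2Lr^2\le d$. Since $2L\,4^{L-1}\le8^L\le d$, we have

$$r\ge2^{L-1},\qquad r>\tfrac12\sqrt{d/(2L)}.\tag{S.1}$$

**Step 1: Cells and classes.** Let $D=r2^{L-1}$. The cells are the pairs $j=(l,s)\in[L]\times\mathbb Z_D$, with weights $x_j=2^l$. There are $J=LD\le Lr^2$ of them.

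Match the first $J$ classes with the cells. For each of these classes, let $M_{ij}$ equal 1 at its own cell and 0 elsewhere. Index the next $(L-1)r^2$ classes, called *grid classes*, by

$$i=(h,u_1,u_2),\qquad h\in[L-1],\quad u_1\in\mathbb Z_{r2^h},\quad u_2\in\mathbb Z_{r2^{-h}}.$$

Both moduli are integers dividing $D$. We have used at most $(2L-1)r^2\le d$ classes, and we set $M_{ij}=0$ for the rest.

A *demand* is a pair $(i,k)$, where $i=(h,u_1,u_2)$ is a grid class and $k\in[L-h]$. There are $r^2L(L-1)/2$ demands. Cell $(l,s)$ *serves* $(i,k)$ if at least one of the following holds:

$$l\ge k\quad\text{and}\quad s\equiv u_1\pmod{r2^h};\tag{S.2}$$

$$l\ge k+h\quad\text{and}\quad s\equiv u_2\pmod{r2^{-h}}.\tag{S.3}$$

A cell serving $(i,k)$ also serves $(i,k')$ for $1\le k'<k$. Let $\kappa_{ij}$ be the largest $k\in[L-h]$ such that $j$ serves $(i,k)$, or 0 if there is none. Put $\mu_0=0$ and $\mu_k=(J+1)^k$ for $k\ge1$, and set $M_{ij}=\mu_{\kappa_{ij}}$ for the grid classes. Appendix A now defines the distribution.

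**Step 2: The menu.** Give grid class $i$ the levels

$$a_{i,k}=\epsilon\Big(\sum_jM_{ij}-\mu_k\Big),\qquad k=0,\dots,L-h.$$

There are at most $L\le m$ of them. They are positive because at least two cells serve $(i,L-h)$. Give every other class the single level $1/2$.

For $k\ge1$, the cells that do not serve $(i,k)$ have total $M_{ij}$ at most $J\mu_{k-1}<\mu_k$. Thus Lemma 1a) gives

$$R_{i\star}(\phi)\le a_{i,k}\quad\Longrightarrow\quad B(\phi)\text{ contains a cell serving }(i,k).\tag{S.4}$$

For each cell $j$, let $\alpha^j\in A$ have coordinate $a_{i,\kappa_{ij}}$ at every grid class $i$. Apply Lemma 1b) to the class matched with $j$. That class precedes all grid classes, so the resulting classifier has $R_{i\star}=a_{i,\kappa_{ij}}$ for each grid class. Its other under-classification errors are at most $\epsilon$. Hence

$$V(\alpha^j)\le(1+O(\epsilon))cx_j.\tag{S.5}$$

**Step 3: Consequences of nestedness.** Fix a realization of a nested family. Put

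$$B_j=B(\hat\phi_{\alpha^j}),\qquad W=\sum_j\sum_{j'\in B_j}\frac{x_{j'}}{x_j}.$$

For a demand $(i,k)$, let $\alpha(i,k)$ have coordinate $a_{i,k}$ at class $i$ and the largest available level elsewhere. Call the demand *met* if $R_{i\star}(\hat\phi_{\alpha(i,k)})\le a_{i,k}$.

For each met demand, use (S.4) to fix a cell $j'=(l',s')\in B(\hat\phi_{\alpha(i,k)})$ that serves it. If $j$ is any cell serving the same demand, then $\alpha^j\le\alpha(i,k)$, and therefore $j'\in B_j$. The demand places charges on some of these pairs $(j,j')$, as follows.

**Case 1:** $j'$ satisfies (S.2). Charge $2^{-h}$ to $(j,j')$ for every $j=(k+h,s)$ with $s\equiv u_2\pmod{r2^{-h}}$. These $D2^h/r$ cells serve the demand by (S.3).

**Case 2:** $j'$ satisfies only (S.3). Charge $2^h$ to $(j,j')$ for every $j=(k,s)$ with $s\equiv u_1\pmod{r2^h}$. These $D2^{-h}/r$ cells serve the demand by (S.2).

In both cases, the demand distributes a total charge of $D/r$.

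Now fix a pair $j=(l,s)$, $j'=(l',s')$, and consider a charge of size $2^b$ on it. The sign of $b$ identifies the case, and $h=|b|$. Then $l,s,s'$ determine $k,u_1,u_2$. So the pair receives at most one charge of each size. Moreover, $b\le l'-l$ in both cases. Its total charge is therefore at most

$$\sum_{b\le l'-l}2^b=2\,\frac{x_{j'}}{x_j}.$$

Summing over the pairs with $j'\in B_j$ gives

$$2W\ge\frac Dr\times(\text{number of met demands}).$$

**Step 4: Averaging.** Each demand is met with probability at least $1-\delta$. Since $J=LD$,

$$\frac1J\sum_j\frac{\mathbb E\sum_{j'\in B_j}x_{j'}}{x_j}=\frac{\mathbb EW}{J}\ge(1-\delta)\frac{r(L-1)}4.$$

By Lemma 1a) and (S.5), some cell $j$ satisfies

$$\frac{\mathbb ER^c(\hat\phi_{\alpha^j})}{V(\alpha^j)}\ge(1-O(\epsilon))(1-\delta)\frac{r(L-1)}4.$$

The $O(\epsilon)$ term depends on neither the family nor $\delta$. Finally, (S.1) and $L-1\ge L/2$ give $r(L-1)/4>\sqrt{dL}/(16\sqrt2)$. As $16\sqrt2<23$, a sufficiently small $\epsilon$ completes the proof. ∎

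**Continuous scores.** For families of threshold classifiers, the same bound holds without atoms if we perturb the scores. Append a coordinate $U$ that, given $(X,Y)$, is uniform on $[1,2]$ when $Y=\mathcal I$ and uniform on $[0,1]$ otherwise. Use the scores $T_l(X)+\gamma U$. For small $\gamma>0$, the thresholds in Lemma 1b) give the same labels as before. A threshold classifier that flags some point $(z_j,u)$ with $u\le1$ flags all of $\{z_j\}\times[1,2]$. Let $B(\phi)$ consist of the cells for which this whole interval is flagged. Then Lemma 1a) and the monotonicity of $B$ still hold, so the proof applies with $V$ computed from the perturbed scores.

### B.4 Proof of Theorem 2

Let $\rho$ be the factor in the theorem. For every selection $g$, the family (3) is nested, and it is $0$-valid by (1). Put

$$U_g(\alpha)=\{g_i(a):i\in[d],\ a\in A_i,\ a\ge\alpha_i\}.$$

This is a set, so repeated choices count once. By (1),

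$$R^c(\phi^g_\alpha)\le\sum_{\beta\in U_g(\alpha)}R^c(\psi_\beta).$$

It suffices to prove the following lemma. Indeed, we can apply it to $x(\alpha)=R^c(\psi_\alpha)+\gamma$, let $\gamma\downarrow0$, and take a convergent subsequence of laws on the finite set of selections.

**Lemma 2.** *For every $x:A\to(0,\infty)$, there is a random selection $g$ such that*

$$\mathbb E\sum_{\beta\in U_g(\alpha)}x(\beta)\le\rho\,x(\alpha)\quad\text{for all }\alpha\in A.$$

*Proof.* By the minimax theorem for finite games, it is enough to find, for each probability vector $w$ on $A$, a random selection with

$$F:=\sum_{\alpha,\beta\in A}w(\alpha)\frac{x(\beta)}{x(\alpha)}\,\mathbb P(\beta\in U_g(\alpha))\le\rho.$$

By continuity, we may assume that $w$ is strictly positive.

**Step 1: Exponential clocks.** Let $p\ge w$ be weights to be chosen below, and put $\nu(\beta)=p(\beta)/x(\beta)^2$. Weights of sets denote sums over their elements. Define

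$$H_i(a)=\{\beta\in A:\beta_i\le a\},\qquad N_i(a)=\nu(H_i(a)).$$

Draw independent exponential variables $\xi_\beta$ with rates $\nu(\beta)$. Let $g_i(a)$ be the element of $H_i(a)$ with the smallest $\xi_\beta$.

Fix $\alpha$ and $\beta$, and abbreviate $H_i=H_i(\alpha_i\vee\beta_i)$, a set that contains $\beta$. Let $\tau_i$ and $\tau_i'$ be the minima of the clocks over $H_i$ and $H_i\setminus\{\beta\}$, with $\min\emptyset=\infty$.

If $\beta\in U_g(\alpha)$, then $\beta=g_i(a)$ for some $i$ and some $a\ge\alpha_i\vee\beta_i$. Hence $\xi_\beta<\max_i\tau_i'$. Also $\max_i\tau_i=\min\{\xi_\beta,\max_i\tau_i'\}$, so independence gives

$$\mathbb P(\beta\in U_g(\alpha))\le\int_0^\infty\nu(\beta)e^{-\nu(\beta)s}\,\mathbb P\big(\max_i\tau_i'>s\big)\,ds=\nu(\beta)\,\mathbb E\max_i\tau_i.$$

Each $\tau_i$ is exponential with rate $N_i(\alpha_i\vee\beta_i)$. Therefore

$$\mathbb E\max_i\tau_i\le\Big(\sum_i\mathbb E\tau_i^2\Big)^{1/2}=\Big(2\sum_iN_i(\alpha_i\vee\beta_i)^{-2}\Big)^{1/2}=:G(\alpha,\beta).$$

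It follows that $F\le\Sigma(A,A)$, where $\Sigma$ is the symmetric function

$$\Sigma(C,C')=\sum_{\alpha\in C}\sum_{\beta\in C'}\frac{p(\alpha)p(\beta)}{x(\alpha)x(\beta)}G(\alpha,\beta).$$

**Step 2: The bound in terms of $m$.** Put $\Lambda_i(C)=\sum_{\alpha\in C}\nu(\alpha)/N_i(\alpha_i)$. We claim that

$$\sum_{\alpha\in C}\sum_{\beta\in C'}\frac{\nu(\alpha)\nu(\beta)}{N_i(\alpha_i\vee\beta_i)^2}\le\Lambda_i(C)+\Lambda_i(C').$$

For fixed $\alpha$, the vectors with $\beta_i\le\alpha_i$ have total $\nu$-weight at most $N_i(\alpha_i)$. These pairs contribute at most $\Lambda_i(C)$, and the other pairs are handled symmetrically. Since $p/x=\sqrt{p\nu}$, the Cauchy-Schwarz inequality now gives

$$\Sigma(C,C')^2\le2\,p(C)\,p(C')\sum_{i=1}^d\{\Lambda_i(C)+\Lambda_i(C')\}.\tag{S.6}$$

Each level in $A_i$ contributes at most 1 to $\Lambda_i(A)$, so $\Lambda_i(A)\le m$. The choice $p=w$ yields $F\le2\sqrt{dm}$.

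**Step 3: The bound independent of $m$.** Divide $A$ into bands

$$C_k=\{\alpha:\mathcal I^{k-1}<x(\alpha)\le\mathcal I^k\},\qquad w_k=w(C_k),\qquad k\in\mathbb Z.$$

For each nonempty band and each $i$, choose $\beta^{ik}\in C_k$ with the smallest $i$-th coordinate. Obtain $p$ from $w$ by adding weight $w_k/d$ to $\beta^{ik}$ for every such pair $(i,k)$. Then, for all $\alpha\in C_k$,

$$p(C_k)=2w_k,\qquad \nu(C_k)\le\frac{2w_k}{\mathcal I^{2k-2}},\qquad N_i(\alpha_i)\ge\nu(\beta^{ik})\ge\frac{w_k}{d\,\mathcal I^{2k}}.\tag{S.7}$$

We first treat nearby bands. List $C_k$ by nondecreasing $i$-th coordinate, starting with $\beta^{ik}$, and let $s_1<s_2<\cdots$ be the partial sums of $\nu$ along the list. Its $q$-th element $\alpha$ has $N_i(\alpha_i)\ge s_q$. Thus

$$\Lambda_i(C_k)\le1+\sum_{q\ge2}\frac{s_q-s_{q-1}}{s_q}\le1+\log\frac{\nu(C_k)}{\nu(\beta^{ik})}\le1+\log(2d\,\mathcal I^2)=:\Lambda.$$

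By (S.6), $\Sigma(C_k,C_l)\le4\sqrt{d\Lambda w_kw_l}$. Using $2\sqrt{w_kw_l}\le w_k+w_l$, we obtain

$$\sum_{|k-l|\le2}\Sigma(C_k,C_l)\le20\sqrt{d\Lambda}.$$

Next, consider nonempty bands with $l=k+q$ and $q\ge3$. For $\alpha\in C_k$, (S.7) gives $G(\alpha,\beta)\le\sqrt{2d}\;d\,\mathcal I^{2k}/w_k$. Therefore

$$\Sigma(C_k,C_l)\le\frac{2w_k}{\mathcal I^{k-1}}\cdot\frac{2w_l}{\mathcal I^{l-1}}\cdot\frac{\sqrt{2d}\;d\,\mathcal I^{2k}}{w_k}=4\sqrt{2d}\;d\,w_l\,\mathcal I^{2-q}.$$

Since $\sum_lw_l=1$ and $\sum_{q\ge3}\mathcal I^{2-q}=1/d$, these pairs and their mirror images contribute at most $8\sqrt{2d}$.

For $\mathcal I\ge3$, we have $\Lambda\le4.55\log\mathcal I$. Hence

$$F\le20\sqrt{d\Lambda}+8\sqrt{2d}\le54\sqrt{d\log\mathcal I}.$$

Taking the better of the two choices of $p$ proves the lemma and the theorem. ∎

### B.5 Proof of Theorem 3

The sample size condition gives $k_i\ge1$. Since $\chi_{i,-1}$ under-classifies no point, $\hat a_i$ exists. The output is a minimum of threshold classifiers and so is one itself. The rank $k_i$ is nondecreasing in $\alpha_i$, the index $\hat a_i$ is nondecreasing in $k_i$, and $\chi_{i,a}$ is nondecreasing in $a$. Thus the family is nested.

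For error control, condition on the paths, which are independent of $\mathcal S_{it}$. Let $a^*$ be the smallest index with $R_{i\star}(\chi_{i,a^*})>\alpha_i$; if there is none, no violation is possible. By (1), a violation implies $\hat a_i\ge a^*$. In that event, $\chi_{i,a^*}$ under-classifies fewer than $k_i$ points of $\mathcal S_{it}$. This count is binomial with success probability greater than $\alpha_i$, so the event has probability at most $v(k_i,n_i,\alpha_i)\le\delta_i$.

For the remaining error, fix the data and a classifier $\phi$ as in the theorem. Set $\beta_i=\tilde R_{i\star}(\phi)$, so that $\beta\in A$ and $\beta_i\le(k_i-1)/n_i-2\Delta$. Since $\tilde R_{i\star}(\chi_{i,\beta_i})\le\beta_i$, the error rate of $\chi_{i,\beta_i}$ on $\mathcal S_{it}$ is at most $(k_i-1)/n_i$.

Hence $\hat a_i\ge\beta_i$ for every $i$, and $\hat\phi_\alpha\ge\phi^g_\beta$. Applying Theorem 2 to the empirical distribution gives

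$$\mathbb E_gR^c(\hat\phi_\alpha)\le\mathbb E_g\tilde R^c(\phi^g_\beta)+\Delta\le54\sqrt{d\log\mathcal I}\;\tilde R^c(\psi_\beta)+\Delta.$$

The result follows from $\tilde R^c(\psi_\beta)\le\tilde R^c(\phi)\le R^c(\phi)+\Delta$. ∎
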